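# ON THE CONVEX ENVELOPE OF THE k-CUT FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(k)$ be the minimum weight of a $k$-cut in a graph with $n$ nodes and $m$ edges, and let $g$ be the convex envelope of $f$ on $\{2,\dots,n\}$. Barahona reduced the computation of $g$ to $O(n^4)$ minimum cut problems. For nonnegative integer weights of sum at most $W$, we give a Monte Carlo reduction to maximum flow problems of total size $(m+n)\log^{O(1)}(nW)$. So for polynomially bounded integer weights, $g$ is obtained with high probability in $(m+n)^{1+o(1)}$ time, and so is $f$ when it is convex. Such a bound was known for the weaker envelope that also passes through the point $(1,0)$.

**Key words.** k-cut problem, convex envelope, partition inequalities, maximum flow

**AMS subject classifications.** 90C27, 05C85, 68W20

## 1. Introduction

Let $G=(V,E)$ have $n\ge2$ nodes, $m$ edges, and nonnegative integer weights $w$ of sum at most $W$, where $W\ge1$. Edges of weight zero are deleted. For a partition $P$ of $V$, write $\delta(P)$ for the set of edges between different parts, $w(P)$ for its weight, and $\rho(P)=|P|-1$. We call $P$ *proper* if $|P|\ge2$. For $S\subseteq V$, the edges with one end in $S$ form $\delta(S)$, and those with both ends in $S$ form $\gamma(S)$.

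The *k-cut problem* asks for $f(k)=\min\{w(P):|P|=k\}$. It is NP-hard, and polynomially solvable for fixed $k$ [12]. Barahona [2] studied the largest convex function $g$ with $g\le f$ on $\{2,\dots,n\}$. His tool was the *multicut problem*

$$\mu(\lambda)=\min\{F_\lambda(P): P\text{ proper}\},\qquad F_\lambda(P)=w(P)-\lambda\rho(P).\tag{1.1}$$

The function $\mu$ is concave, decreasing and piecewise linear, and

$$g(k)=\max_{\lambda\ge0}\ \{\mu(\lambda)+\lambda(k-1)\}.$$

Baïou, Barahona and Mahjoub [1] reduced (1.1) to $O(n^3)$ minimum cut problems. Barahona obtained $g$ from $O(n)$ values of $\lambda$, hence from $O(n^4)$ minimum cuts. The $\{s,t\}$-separating principal partition sequences of Bérczi, Chandrasekaran, Király and Szabo [3] give another polynomial method.

Much faster algorithms are known if the partition $\{V\}$ is allowed, that is, for

$$\mu_0(\lambda)=\min_P F_\lambda(P)=\min\{0,\mu(\lambda)\}.\tag{1.2}$$

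The solutions of (1.2) form the principal sequence of partitions, see [16], [15], [5]. Chandrasekaran and Sagar [7] recently computed this sequence in randomized almost linear time, for polynomially bounded integer weights. It gives the convex envelope of $f$ on $\{1,\dots,n\}$, with $f(1)=0$.

That envelope can miss almost all of $g$. Take a cycle with weights $n^2+1,\dots,n^2+n$. Then $f(k)=kn^2+k(k+1)/2$ for $k\ge2$, so $f$ is strictly convex and $g=f$. But $f(k)/(k-1)$ is strictly decreasing, so the principal sequence consists only of $\{V\}$ and the partition into singletons. In general, $\mu_0$ vanishes throughout the range where $\mu>0$, and in that range the solutions of (1.1) need not be nested.

In this paper we show that, for polynomially bounded integer weights, $g$ itself can be computed in randomized almost linear time (Theorem 5.3). There are two steps. First we solve (1.1) for one value of $\lambda$, using two random spanning trees that are coupled through an orientation theorem of Frank. Then we show that, on an interval where the slope of $\mu$ changes little, the nearly optimal partitions fall into classes that do not cross. These classes can be searched together, so we do not pay separately for each breakpoint. The algorithm is Monte Carlo and its cost depends on $\log W$. We make no claim for arbitrary real weights.

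The repeated resampling of a tree with the help of a maximum flow is due to Fleischmann, Li, Saranurak and Wang [9]. It was applied to (1.2) in [7], and extended to pairs of trees, for packing problems, by Fleischmann, Saranurak, Wang and Zhou [10]. Our first step follows this method.

We use the following conventions. The symbol $\tilde O$ hides a factor $\log^{O(1)}(nW)$, where $n$ and $W$ always refer to $G$. The *cost* of an algorithm is the total size of the maximum flow problems that it solves, plus the number of its other arithmetic operations. All capacities, and the numerators and denominators of all parameters, are integers bounded by $(nW)^{O(1)}$. *With high probability* means with probability at least $1-(nW)^{-C}$, for any prescribed constant $C$. Until the final proof, costs are expected values, and subroutines that are correct with high probability are treated as correct.

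From [7, Theorems 1.1 and 1.2] we use that, at cost $\tilde O(m+n)$, one can find all linear pieces of $\mu_0$, and for a given $\lambda$ the solution of (1.2) with the most parts. A minimum cut can be found at the same cost [14].

A *quotient* of $G$ is obtained by shrinking disjoint node sets, deleting loops and merging parallel edges. We identify a partition of a quotient $H$ with the corresponding partition of $V$, and say that this partition *lives in* $H$.

Section 2 describes the resampling of a tree. Section 3 treats the multicut problem. Section 4 gives the structure of nearly optimal partitions, and Section 5 uses it to compute $g$.

## 2. Exchanging tree edges

The two lemmas of this section are a variant of the mixing step of [9] and [10, Lemma 4.3]. We prove them in the form needed here.

Let $T$ be a spanning tree of a connected graph $H$ with at most $n$ nodes. For an edge $e$ of $H$, let $T[e]$ be the edge set of the path of $T$ between the ends of $e$. Let $M$ be the matrix over $GF(2)$ with a row for each edge $e$ and a column for each $x\in T$, where $M(e,x)=1$ exactly when $x\in T[e]$. The rows of $M$ represent the graphic matroid, and the rows of $T$ form an identity matrix.

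Root $T$ anywhere. The *level* of a tree edge is $\lfloor\log_2 p\rfloor$, where $p$ is the number of nodes below it. Levels do not decrease towards the root, and at most one edge immediately below a given edge has the same level as that edge. Joining such pairs of edges divides $T$ into vertical paths, which we call *strands*. Since $T[e]$ is the union of two vertical paths, it meets at most two strands of each level, each in a subpath.

Number the edges of each strand $0,1,2,\dots$ in order. If the strand has edges with all the numbers in $[i2^j,(i+1)2^j)$, these edges form a *block* of height $j$ and index $i$. The blocks form a laminar family, and a block of positive height has two halves. Let $\mathcal B(e)$ be the set of maximal blocks contained in $T[e]$. It is a partition of $T[e]$ with $O(\log^2n)$ members.

The network $N(T)$ has a node for each edge of $H$ and a node for each block. There are arcs from $e$ to the members of $\mathcal B(e)$, and from each block to its halves. A *routing* of a vector $y\ge0$ is a flow in $N(T)$ with supply $y(e)$ at each edge $e$ and demand 1 at each block of height zero, in which at most one unit enters any block.

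**LEMMA 2.1.** *Every convex combination of incidence vectors of spanning trees has a routing in $N(T)$.*

*Proof.* It is enough to route one spanning tree $B$. The matrix $M[B,T]$ is nonsingular. By Laplace expansion, any partition of the columns of a nonsingular matrix can be matched by a partition of its rows so that the diagonal submatrices are nonsingular, cf. [13]. Apply this to the maximal blocks, then to their halves, and so on. We obtain sets $B_I\subseteq B$, nested like the blocks $I$, with every $M[B_I,I]$ nonsingular.

Each $e\in B$ is the only element of $B_{\{x\}}$ for exactly one $x\in T$, and $x\in T[e]$. Send one unit from $e$ to the member of $\mathcal B(e)$ that contains $x$, and from there down to $\{x\}$. If this unit enters a block $I$, then $e\in B_I$ and $I\subseteq T[e]$. So row $e$ of $M[B_I,I]$ consists of ones. A nonsingular matrix has at most one such row. □

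Let $K=4(1+\lfloor\log_2n\rfloor)^2$, and let $\chi^T$ denote the incidence vector of $T$.

**LEMMA 2.2.** *Given a routing $\varphi$ of $y$, one can draw, at cost $\tilde O(|E(H)|)$, a spanning tree $T^*$ with*

$$\mathbb E\,\chi^{T^*}=(1-1/K)\chi^T+y/K.$$

*Proof.* The *type* of an arc $(e,I)$ with $I\in\mathcal B(e)$ consists of the level of $I$, its height, the parity of its index, and one more bit. This bit tells whether $T[e]$ meets a strand of the same level that comes after the strand of $I$, in a fixed order of the strands. There are $K$ types.

For a given type, list the blocks with its level, height and parity as follows. Take the strands in the fixed order if the bit is "no", and in the reverse order otherwise. Within a strand, take even indices in increasing order and odd indices in decreasing order.

If $(e,I)$ has this type, then $T[e]$ meets no block listed after $I$. For blocks in other strands this holds because $T[e]$ meets at most two strands of the level. If $T[e]$ met a later block of the list in the same strand, it would contain the block of which $I$ is a half, contrary to $I\in\mathcal B(e)$.

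Choose a type uniformly. For each block $I$ of its list, select at most one arc $(e,I)$ of this type, each with probability $\varphi(e,I)$. This is possible since at most one unit enters $I$. If $(e_I,I)$ is selected, descend from $I$ to a block $\{x_I\}$, choosing each half with probability proportional to the flow on the arc leading to it. Replace all the edges $x_I$ by the edges $e_I$. The submatrix of $M$ with rows $e_I$ and columns $x_I$ is triangular with ones on the diagonal, so the result is a spanning tree.

An arc $(e,I)$ is selected with probability $\varphi(e,I)/K$, so $e$ is added $y(e)/K$ times in expectation. By induction from the maximal blocks down, the expected number of descents that visit a block is its inflow divided by $K$. So each edge of $T$ is removed with probability $1/K$. □

## 3. The multicut problem

In Lemmas 3.2–3.5, $H=(V,E)$ is a connected quotient with at least two nodes, $\mu_H$ is its function (1.1), $r$ is a fixed node, and $d(v)=w(\delta(\{v\}))$. We have two parameters $0<\tau\le\lambda$. After scaling the weights we may assume that both are integers. For a proper partition $P$, let $R(P)$ be the part containing $r$, and let $U(P)=V\setminus R(P)$.

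**LEMMA 3.1** (Frank [11]). *Let $\lambda\ge\tau\ge0$ be integers, and let $r$ be a node of a multigraph. Suppose that every proper partition $P$ is crossed by at least $\lambda\rho(P)+\tau$ edges. Then there is an orientation in which every nonempty set avoiding $r$ is entered by at least $\lambda$ arcs and left by at least $\tau$ arcs.*

Call a pair $(y,y')$ of nonnegative vectors *balanced* if $\lambda y\le w$, $\tau y'\le w$, and each amount

$$\big(w(e)-\lambda y(e)\big)+\big(w(e)-\tau y'(e)\big)$$

can be divided into nonnegative shares for the two ends of $e$, so that $r$ receives $d(r)$ in total and every other node $v$ receives $d(v)-\lambda-\tau$. For a proper partition $P$ with $U=U(P)$, define the affine function

$$\Phi_P(y,y')=\lambda\sum_{S\in P,\ S\subseteq U}\big(|S|-1-y(\gamma(S))\big)+\tau\big(|U|-1-y'(\gamma(U))\big).$$

**LEMMA 3.2.** (i) *If $\tau\le\mu_H(\lambda)$, there is a balanced pair in which both vectors are convex combinations of spanning trees.*

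(ii) *For every balanced pair and every proper $P$, we have $\Phi_P(y,y')\le F_\lambda(P)-\tau$.*

*Proof.* (i) Replace each edge $e$ by $w(e)$ copies and orient them by Lemma 3.1. Edmonds' branching theorem [8] gives $\lambda$ arc-disjoint spanning arborescences directed away from $r$. Let $y$ be their average, and give each arc that they do not use to its head. The same theorem gives $\tau$ arc-disjoint spanning arborescences directed towards $r$. Let $y'$ be their average, and give each arc that they do not use to its tail. A node $v\ne r$ receives its indegree minus $\lambda$, and its outdegree minus $\tau$. The node $r$ receives $d(r)$.

(ii) The nodes of $U$ receive $2w(\gamma(U))+w(\delta(U))-(\lambda+\tau)|U|$ in total. This includes the whole amount of each edge of $\gamma(U)$, so it is at least

$$\sum_S(w-\lambda y)(\gamma(S))+(w-\tau y')(\gamma(U)),$$

where $S$ ranges over the parts inside $U$. Since $w(P)=w(\gamma(U))+w(\delta(U))-\sum_Sw(\gamma(S))$, we get

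$$w(P)\ge\lambda\sum_S\big(|S|-y(\gamma(S))\big)+\tau\big(|U|-y'(\gamma(U))\big)=\Phi_P(y,y')+\lambda\rho(P)+\tau.\qquad\square$$

Now we define a random process on pairs $(T,T')$ of spanning trees, starting from any pair. A *step* looks for a balanced pair $(y,y')$, with a routing of $y$ in $N(T)$ and a routing of $y'$ in $N(T')$.

This is one flow problem of size $\tilde O(|E|)$. Take $N(T)$ with its demands and block capacities multiplied by $\lambda$, and $N(T')$ with these multiplied by $\tau$. Add the nodes of $H$, with demand $d(r)$ at $r$ and $d(v)-\lambda-\tau$ at $v\ne r$. In each of the two networks, give the node $e$ a supply $w(e)$ and arcs to the two ends of $e$. If some demand is negative, or there is no feasible flow, the step *fails* and the process stops. Otherwise both trees are replaced using Lemma 2.2.

A pair $(T,T')$ *fits* $P$ if each part inside $U(P)$ induces a subtree of $T$, and $U(P)$ induces a subtree of $T'$. No condition is put on $R(P)$.

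**LEMMA 3.3.** (i) *If $\tau\le\mu_H(\lambda)$, no step fails. If moreover $P$ is a given proper partition with $F_\lambda(P)\le5\tau/4$, then after $\tilde O(1)$ steps the pair fits $P$ with probability at least $1/2$.*

(ii) *If $\tau>\mu_H(\lambda)$, then with high probability one of the first $\tilde O(1)$ steps fails.*

*Proof.* Let $\Phi_j$ be the value of $\Phi_P(\chi^T,\chi^{T'})$ after $j$ steps. It is zero if the pair fits $P$, and lies between $\tau$ and $2n\lambda$ otherwise. If the next step does not fail, Lemmas 2.2 and 3.2(ii) give

$$\mathbb E[\Phi_{j+1}\mid T,T']\le(1-1/K)\Phi_j+(F_\lambda(P)-\tau)/K.\tag{3.1}$$

(i) No step fails, by Lemmas 3.2(i) and 2.1. So $\mathbb E\,\Phi_j\le2n\lambda(1-1/K)^j+\tau/4$. This is at most $\tau/2$ once $j\ge K\ln(8n\lambda)$, and Markov's inequality applies.

(ii) Take $P$ with $F_\lambda(P)<\tau$, and set $\Phi_j=0$ after a failure. By (3.1), $\mathbb E\,\Phi_j\le2n\lambda(1-1/K)^j$. A step from a pair with $\Phi_j=0$ must fail, since otherwise (3.1) would give a negative expectation. Thus the first $j+1$ steps all succeed with probability at most $2n\lambda(1-1/K)^j$. □

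The first tree is used to recover a partition, in a way close to [7, Section 3]. A partition *separates* two nodes if they lie in different parts.

**LEMMA 3.4.** *Let $\tau\le\mu_H(\lambda)$, $\theta\le5\tau/4$ and $t\ne r$. At cost $\tilde O(|E|)$ one can find a partition $P$ that separates $r$ and $t$ with $F_\lambda(P)\le\theta$, or decide that there is none.*

*Proof.* Fix a spanning tree $T$. For $t\in U\subseteq V\setminus\{r\}$ and $J\subseteq T\cap\gamma(U)$, consider the partition formed by $V\setminus U$ and the components of $(U,J)$. Its value is

$$w(\gamma(U)\cup\delta(U))-w(\{e:T[e]\subseteq J\})-\lambda|U|+\lambda|J|.\tag{3.2}$$

Minimizing (3.2) is a minimum closure problem, with the following items and implications.

- A node $v$ has value $-\lambda$, and implies $e^+$ for every edge $e$ incident with it.
- A block of height zero has value $\lambda$, and implies the two ends of its edge. Any other block has value 0, and implies its halves.
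- For each edge $e$, the item $e^+$ has value $w(e)$. The item $e^-$ has value $-w(e)$, and implies all members of $\mathcal B(e)$.

We force $t$ in and $r$ out. Among the closed sets whose nodes form $U$ and whose blocks of height zero form $J$, the least value is (3.2). So one minimum cut problem of size $\tilde O(|E|)$ minimizes (3.2), see [17].

If a partition $P$ as in the statement exists and $(T,T')$ fits it, then $P$ is among the partitions considered. By Lemma 3.3(i), it is enough to try the trees given by $O(\log(nW))$ independent runs. □

The second tree tells us where to look for $t$. We use centroids for this, as is done for directed cuts in [6]. For $X\subseteq V\setminus\{r\}$, let $H_X$ be obtained by shrinking $V\setminus X$ into $r$.

**LEMMA 3.5.** *Let $\tau\le\mu_H(\lambda)$. At cost $\tilde O(|E|)$ one can list pairs $(X,t)$ with $t\in X\subseteq V\setminus\{r\}$, so that each node belongs to $X$ for $\tilde O(1)$ pairs. For any given proper $P$ with $F_\lambda(P)\le5\tau/4$, with high probability some pair satisfies $t\in U(P)\subseteq X$. Then $P$ lives in $H_X$ and separates $r$ and $t$.*

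*Proof.* Draw $(T,T')$ as in Lemma 3.3(i). For each component of $T'-r$, list its node set $X$ with a centroid $t$, delete $t$, and continue with the resulting components. Each node appears in $O(\log n)$ sets. If $U(P)$ induces a subtree of $T'$, it stays inside one component until a centroid falls in it. Repeat this $O(\log(nW))$ times. □

Notice that the graphs $H_X$ have total size $\tilde O(|E|)$. Now let $c$ be the weight of a minimum cut of $G$. Every proper partition has $w(P)\ge c|P|/2$, so

$$\mu(\lambda)=c-\lambda\qquad\text{for }0\le\lambda\le c/2.\tag{3.3}$$

**THEOREM 3.6.** *For integer weights, and a rational $\lambda\ge0$ with numerator and denominator $(nW)^{O(1)}$, a solution of the multicut problem can be found with high probability at cost $\tilde O(m+n)$. The same holds for any quotient, with its own size in place of $m+n$.*

*Proof.* If $\mu(\lambda)\le0$, the solution of (1.2) with the most parts is proper, and it solves (1.1). If $\lambda\le c/2$, take a minimum cut. In the remaining case the graph is connected and $0<\mu(\lambda)\le c-\lambda<\lambda$. After scaling, find the integer $\mu(\lambda)$ by binary search over $\tau\in\{1,\dots,\lambda\}$, with Lemma 3.3 as the test. Then take $\tau=\theta=\mu(\lambda)$, apply Lemma 3.5, and apply Lemma 3.4 to $H_X$ and $t$ for each pair in the list. □

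## 4. Nearly optimal partitions

Assume that $G$ is connected, and let $\sigma$ be the zero of $\mu$. Then $c/2<\sigma\le c$. We know $\mu$ on $[0,c/2]$ from (3.3), and on $[\sigma,\infty)$ from $\mu_0$. The interval between them will be treated in pieces.

A *window* is a triple $(a,\ell,s)$ with $\ell>0$, $s\ge8$ and $[a-\ell,a+\ell]\subseteq[c/2,\sigma]$, such that all slopes of $\mu$ on $(a-\ell,a+\ell)$ lie in $[-9s/8,-s]$. Fix a window, and put

$$F=F_a,\qquad\tau=\mu(a),\qquad\Delta=s\ell/8.$$

The bounds on the slopes give

$$\mu(a-\ell)\ge\tau+8\Delta,\qquad\tau-9\Delta\le\mu(a+\ell)\le\tau-8\Delta.\tag{4.1}$$

Since $0\le\mu\le c/2$ on $[c/2,\sigma]$, it follows that

$$8\Delta\le\tau,\qquad\tau+8\Delta\le c/2<a.\tag{4.2}$$

A partition $P$ is *good* if it is proper and $F(P)\le\tau+\Delta$. By (4.2), Lemmas 3.4 and 3.5 apply to good partitions in every quotient, with $\lambda=a$ and $\theta=\tau+\Delta$. A *target* is a solution of (1.1) for some $\lambda\in(a,a+\ell)$ that is not a breakpoint of $\mu$.

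**LEMMA 4.1.** *Every target is good. Every proper partition $P$ with $F(P)\le\tau+2\Delta$ satisfies*

$$6s/8\le\rho(P)\le11s/8.$$

*Proof.* A target $P$ for $\lambda$ has $\rho(P)\le9s/8$, and $\mu(\lambda)\le\tau-s(\lambda-a)$. So $F(P)=\mu(\lambda)+(\lambda-a)\rho(P)\le\tau+\Delta$. For the second statement, combine (4.1) with $F(P)+\ell\rho(P)\ge\mu(a-\ell)$ and $F(P)-\ell\rho(P)\ge\mu(a+\ell)$. □

The useful point is that the upper bound is less than twice the lower bound.

For partitions $P$ and $Q$, let $\Gamma(P,Q)$ be the bipartite graph with the parts of $P$ on one side, the parts of $Q$ on the other, and an edge for each nonempty intersection. Its edges correspond to the parts of the common refinement $P\wedge Q$. Its components correspond to the parts of the finest common coarsening $P\vee Q$. So its cycle rank is

$$\kappa=\rho(P\wedge Q)+\rho(P\vee Q)-\rho(P)-\rho(Q)\ge0.\tag{4.3}$$

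Also $\delta(P\wedge Q)=\delta(P)\cup\delta(Q)$ and $\delta(P\vee Q)\subseteq\delta(P)\cap\delta(Q)$. Hence

$$F(P\wedge Q)+F(P\vee Q)\le F(P)+F(Q)-a\kappa.\tag{4.4}$$

Two good partitions are *related* if $P\vee Q$ is proper. Part (iii) of the next lemma resembles the crossing pattern found in [3] for optimal $\{s,t\}$-separating partitions. Here it holds for nearly optimal partitions as well.

**LEMMA 4.2.** *Let $P$ and $Q$ be good.*

(i) *$\Gamma(P,Q)$ is a forest.*

(ii) *Being related is an equivalence relation on the good partitions.*

(iii) *$P$ and $Q$ are unrelated if and only if $X\cup Y=V$ for some $X\in Q$ and $Y\in P$.*

(iv) *If they are unrelated, then $w(\delta(P)\cap\delta(Q))<c/2$.*

*Proof.* (i) We have $F(P\wedge Q)\ge\tau$ and $F(P\vee Q)\ge0$. By (4.4) and (4.2), $a\kappa\le\tau+2\Delta<a$.

(ii) If $P$ and $Q$ are related, (4.4) gives $F(P\vee Q)\le\tau+2\Delta$. So by Lemma 4.1,

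$$\rho(P\vee Q)\ge6s/8.\tag{4.5}$$

Suppose that $P'$ is also related to $Q$. Apply (4.3) to $P\vee Q$ and $P'\vee Q$, whose common refinement is a coarsening of $Q$. We get

$$\rho(P\vee Q\vee P')\ge12s/8-\rho(Q)>0.$$

Thus $P\vee P'$ is proper.

(iv) Now $\Gamma=\Gamma(P,Q)$ is a tree, so $\rho(P\wedge Q)=\rho(P)+\rho(Q)$. Therefore

$$\tau\le F(P\wedge Q)=F(P)+F(Q)-w(\delta(P)\cap\delta(Q)),$$

and the last weight is at most $\tau+2\Delta<c/2$.

(iii) If $X\cup Y=V$, then $\rho(P\vee Q)\le1$, and $P$ and $Q$ are unrelated by (4.5).

Conversely, suppose that they are unrelated, so that $\Gamma$ is a tree. Let $X\in Q$ have degree $k\ge2$ in $\Gamma$. Define $P_X$ by merging the parts of $P$ that lie in the same component of $\Gamma-X$. Let $Q_X$ consist of $X$ and the parts of $P\wedge Q$ outside $X$. Both partitions are proper, and

$$\rho(P_X)=k-1,\qquad\rho(P_X)+\rho(Q_X)=\rho(P\wedge Q)=\rho(P)+\rho(Q).$$

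Clearly $\delta(P_X)\subseteq\delta(P)$ and $\delta(Q_X)\subseteq\delta(P)\cup\delta(Q)$. Consider an edge in $\delta(P_X)\cap\delta(Q_X)$. Its ends are not both in $X$. Nor are they both in another part of $Q$, because such a part lies inside one part of $P_X$. So the edge belongs to $\delta(P)\cap\delta(Q)$.

It follows that $F(P_X)+F(Q_X)\le F(P)+F(Q)$. Hence $F(P_X)\le\tau+2\Delta$, and $k-1\ge6s/8$. On the other hand,

$$\sum_{X\in Q}(\deg_\Gamma X-1)=|P\wedge Q|-|Q|=\rho(P),$$

which is positive and at most $11s/8$. So exactly one part $X$ of $Q$ is not a leaf of $\Gamma$. By symmetry, exactly one part $Y$ of $P$ is not a leaf. Every edge of the tree $\Gamma$ is then incident with $X$ or $Y$, which means that $X\cup Y=V$. □

One member of an equivalence class is enough to find the values of the targets in that class.

**LEMMA 4.3.** *Let $Q$ be a good partition that lives in a quotient $H$. At cost $\tilde O(|E(H)|)$ one can produce a list of points $(|P'|,w(P'))$, each coming from a proper partition $P'$, that contains $(|P|,w(P))$ for every target $P$ that lives in $H$ and is related to $Q$.*

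*Proof.* Shrink the parts of $Q$ and apply Theorem 3.6 with $\lambda=a$. This gives a partition $Q'$ that minimizes $F$ among the proper coarsenings of $Q$, including $Q$ itself. It is good and related to $Q$.

Let $P$ be a target as in the statement, optimal for $\lambda>a$. By Lemma 4.2(ii), $P\vee Q'$ is proper. It is a coarsening of $Q$, so $F(P\vee Q')\ge F(Q')$, and (4.4) gives $F(P\wedge Q')\le F(P)$. If $P\wedge Q'$ had more parts than $P$, we would have $F_\lambda(P\wedge Q')<F_\lambda(P)$. So $P$ refines $Q'$.

Use [7] to compute the function (1.2) for each induced subgraph $H[S]$, $S\in Q'$. Adding these functions to $F_\lambda(Q')$ gives the minimum $\psi(\lambda)$ of $F_\lambda$ over the refinements of $Q'$ that live in $H$. List the points that correspond to the linear pieces of $\psi$. For every $\lambda'$ we have $\mu(\lambda')\le\psi(\lambda')\le F_{\lambda'}(P)$, with equality throughout for $\lambda'$ near $\lambda$. So the point of $P$ is listed. □

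We refer to this computation as *treating $Q$ in $H$*.

## 5. The convex envelope

We keep the window fixed, and show first how to reach the classes of all targets.

An *instance* is a quotient $H$ with two distinguished nodes $r$ and $t$, whose other nodes, called *inner*, are nodes of $G$. Its *volume* is the sum, over the inner nodes, of the number of incident edges in $G$. The number of edges of $H$ exceeds its volume by at most one.

A *candidate* is a good partition that lives in $H$ and separates $r$ and $t$. Its parts containing $r$ and $t$ are denoted by $R(P)$ and $A(P)$. A candidate has more than two parts, so an instance without inner nodes has no candidates.

For candidates, write $P<Q$ if $R(P)\cup A(Q)=V$. In this case $A(P)\subsetneq V\setminus R(P)\subseteq A(Q)$, so $<$ is a strict partial order. By Lemma 4.2(iii), two candidates are unrelated if and only if they are comparable in this order. Indeed, if a part of one and a part of the other cover $V$, then one of these parts contains $r$ and the other contains $t$.

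A candidate $Q$ divides $H$ into two instances. We obtain $H^-(Q)$ by shrinking $V\setminus A(Q)$ into $r$, and $H^+(Q)$ by shrinking $V\setminus R(Q)$ into $t$. Their candidates are exactly the candidates $P<Q$ and $P>Q$ of $H$, respectively. They have no inner node in common.

Given an inner node $v$, call a candidate $P$ *left* if $v\in R(P)$, and *right* if $v\in A(P)$. If $Q$ is left, then $v$ is still an inner node of $H^+(Q)$. The next lemma finds a left candidate that is likely to be one of the last in the order.

**LEMMA 5.1.** *At cost $\tilde O(|E(H)|)$ one can decide whether there is a left candidate, and if so find one, say $Q$, with the following property. With probability at least $1/2$, the left candidates of $H^+(Q)$ belong to at most two classes.*

*Proof.* Shrink $v$ into $r$. The candidates of the resulting graph are the left candidates of $H$, so Lemma 3.4 decides whether one exists.

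Compute a maximum flow from $t$ to $r$ in this graph, and make it acyclic [18]. Its value is at least $c$. Walk from $t$, choosing each outgoing arc with probability proportional to its flow. This gives a path $t=v_0,v_1,\dots,v_k=r$ that uses each edge $e$ with probability at most $w(e)/c$.

Find the largest $i<k$ such that some left candidate $Q$ has $v_0,\dots,v_i\in A(Q)$, and return this $Q$. This is done by binary search, shrinking an initial segment of the path into $t$ and applying Lemma 3.4.

We may assume that the left candidates belong to more than two classes. Independently of the path, fix a left candidate $P_1$ with $|A(P_1)|$ maximum. Among the left candidates unrelated to $P_1$, fix $P_2$ with $|A(P_2)|$ maximum. Then $P_2<P_1$, and every left candidate $P$ unrelated to both satisfies $P<P_2$. By Lemma 4.2(iv), with probability at least $1/2$ the path avoids $\delta(P_1)\cap\delta(P_2)$.

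Suppose that it does, and that some left candidate $P>Q$ is unrelated to both $P_1$ and $P_2$. Then $Q<P<P_2<P_1$, so $v_0,\dots,v_i\in A(P_2)\subseteq A(P_1)$. We have $v_{i+1}\notin A(P_1)$, either by the choice of $i$ or because $v_{i+1}=r$. Thus the edge $v_iv_{i+1}$ lies in $\delta(P_1)\cap\delta(P_2)$, a contradiction. □

A *round* on an instance chooses an inner node $v$ uniformly at random, and then does the following.

1. While the current instance $H$ has a left candidate, find $Q$ by Lemma 5.1 and treat it in $H$. Set $H^-(Q)$ aside, and continue with $H^+(Q)$.
2. Do the same for right candidates, with the roles of $r$ and $t$ exchanged. Here $H^+(Q)$ is set aside, and we continue with $H^-(Q)$.
3. If the current instance still has a candidate, find one by Lemma 3.4 and treat it.

The *search* of an instance performs a round, and then searches each instance that was set aside and has an inner node.

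**LEMMA 5.2.** *The search lists $(|P|,w(P))$ for every target $P$ that is a candidate of the initial instance. Its cost is $\tilde O(1)$ times the volume of that instance.*

*Proof.* When an instance is divided at $Q$, each of its candidates is either related to $Q$ or passes to one of the two new instances. At step 3 no left or right candidate remains. Any two remaining candidates are related, since $P<P'$ would put $v$ in $R(P)$ or in $A(P')$. Also $v$ is not an inner node of any instance set aside, so the search ends. Hence every candidate is at some time related to a partition that is being treated, in an instance where both live. Lemma 4.3 gives the first statement.

Each iteration of step 1 removes a class of left candidates. By Lemma 5.1, it takes at most two iterations in expectation until at most two such classes remain. So step 1 has at most four iterations in expectation, and so has step 2. The cost of a round is therefore $\tilde O(1)$ times the volume of its instance. It remains to show that a given node is inner in $O(\log n)$ rounds, in expectation.

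Consider an instance with $\nu$ inner nodes at the start of a round. For inner nodes, write $u\prec u'$ if some candidate $Q$ has $u\in A(Q)$ and $u'\in R(Q)$. We cannot have both $u\prec u'$ and $u'\prec u$. If $Q$ and $Q'$ showed these two relations, the nodes $t,u,r,u'$ would lie in

$$A(Q)\cap A(Q'),\quad A(Q)\cap R(Q'),\quad R(Q)\cap R(Q'),\quad R(Q)\cap A(Q').$$

These intersections would form a cycle in $\Gamma(Q,Q')$, contrary to Lemma 4.2(i).

Suppose that $k\ge1$ nodes each have more than $7\nu/8$ predecessors under $\prec$. Counting pairs gives

$$7k\nu/8<k(k-1)/2+k(\nu-k),$$

so $k<\nu/4$. The same holds for successors. The inner nodes of an instance set aside in step 1 are predecessors of $v$, and those of an instance set aside in step 2 are successors of $v$. So with probability at least $1/2$, every instance set aside has at most $7\nu/8$ inner nodes. These instances have disjoint sets of inner nodes, and the bound follows. □

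We can now prove the main result.

**THEOREM 5.3.** *Let $G$ have $n$ nodes, $m$ edges, and nonnegative integer weights of sum at most $W$. A randomized algorithm computes, with high probability, the convex envelope $g$ of $f$ on $\{2,\dots,n\}$. It solves maximum flow problems of total size $(m+n)\log^{O(1)}(nW)$, with integer capacities $(nW)^{O(1)}$, and performs $(m+n)\log^{O(1)}(nW)$ other operations.*

*If $W$ is polynomial in $n$, the running time is $(m+n)^{1+o(1)}$. If in addition $f$ is convex, all the values $f(2),\dots,f(n)$ are obtained in this time.*

*Proof.* We collect points $(|P|,w(P))$ of proper partitions, and return their lower convex hull. No such point lies below $g$. Every vertex of the graph of $g$ with $k>2$ corresponds to a linear piece of $\mu$ on $(0,\infty)$. So it is enough to collect $(2,c)$ and the points of all these pieces.

If $G$ is disconnected, then $\mu=\mu_0$ and [7] applies. Otherwise a minimum cut and [7] give $c$, $\sigma$ and the pieces outside $(c/2,\sigma)$.

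*One window.* Given a window $(a,\ell,s)$, compute $\tau$ by Theorem 3.6. Apply Lemma 3.5 to $G$ with any root $r$, and for each pair $(X,t)$ search the instance $G_X$ with distinguished nodes $r$ and $t$. These instances have total volume $\tilde O(m)$. Fix one target for each of the at most $n$ pieces of $\mu$ on $(a,a+\ell)$. With high probability each of these targets is a candidate in one of the instances. By Lemma 5.2, we obtain all pieces on $(a,a+\ell)$ at cost $\tilde O(m)$.

*Choice of the windows.* The breakpoints of $\mu$, and the numbers $c/2$ and $\sigma$, are fractions with denominator at most $n$. Two different such fractions differ by at least $1/n^2$. Let $D$ be the least power of two greater than $n^2$, and let $\lambda_1<\dots<\lambda_q$ be the odd multiples of $1/(2D)$ in $(c/2,\sigma)$. Then $q=O(n^2W)$, no $\lambda_j$ is a breakpoint, and every piece of $\mu$ on $(c/2,\sigma)$ contains some $\lambda_j$.

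Let $-\rho_j$ be the slope at $\lambda_j$, so that $1\le\rho_1\le\dots\le\rho_q<n$. To *evaluate* $j$ means to obtain the piece at $\lambda_j$ from Theorem 3.6.

We process ranges of indices $[j,j+b)$, where $b$ is a power of two and $j$ is a multiple of $b$. We start with $j=0$ and the least such $b$ greater than $q$. A range that misses $\{1,\dots,q\}$ is discarded. If $b=1$, we evaluate $j$. If $b>1$, $j-b\ge1$ and $j+b\le q$, we evaluate $j-b$, $j$ and $j+b$, and the range is finished in the following two cases.

- If $\rho_{j+b}=\rho_{j-b}$, the whole range belongs to the piece at $\lambda_j$.
- If $\rho_{j-b}<\rho_{j+b}\le9\rho_{j-b}/8$, then $\rho_{j-b}\ge8$ by integrality. So $(\lambda_j,\,b/D,\,\rho_{j-b})$ is a window, and it gives the pieces for the remaining indices of the range.

Every other range is split into its two halves.

For a given $b$, at most three ranges are split because $j-b<1$ or $j+b>q$. The other ranges that are split have $\rho_{j+b}>9\rho_{j-b}/8$. The intervals $[j-b,j+b]$ with $j/b$ of a given parity have disjoint interiors, so there are at most $2\log_{9/8}n$ of these ranges. Hence $O(\log n\,\log(nW))$ ranges are processed in all, and the expected cost is $\tilde O(m+n)$.

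*Errors.* Our analysis describes the run in which every wrong answer of a subroutine is replaced by a correct one. That run makes $(nW)^{O(1)}$ calls, so with high probability it coincides with the actual run. Stop the actual run when its cost exceeds four times the bound on the expected cost. It then returns $g$ with probability at least $2/3$. The most frequent answer of $O(\log(nW))$ independent runs is correct with high probability.

Finally, maximum flows with polynomially bounded integer capacities can be computed in almost linear time [4]. This gives the running time. If $f$ is convex, then $f=g$. □

For any given breakpoint $k$ of $g$, a minimum $k$-cut can be found within the same bound. It is enough to apply Theorem 3.6 with $\lambda$ halfway between the two slopes of $g$ at $k$.
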